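# Infinite products of nondeterministic selection functions without continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escardó and Oliva's infinite product of selection functions extends backward induction to infinite games with a continuous outcome function. For a finite set of outcomes, we determine exactly which nondeterministic selection functions can do without continuity when they play alongside utility maximisers. They are described by a one-round condition that we call promptness. Every game between prompt players has a subgame perfect equilibrium, whatever its ordinal length and its outcome function. For a player who is not prompt, existence already fails in a game consisting of a single loop. Equilibrium is meant in the usual higher-order sense, in which deviations are made at one position at a time.

A selection function is prompt if it always selects some move and never separates moves with equal outcomes. For these selection functions we also treat games of length $\omega$ with countably branching chance moves and outcomes in a compact convex subset of a Banach space. Using the Brunn–Minkowski inequality, we show that every Borel outcome function has an arbitrarily small uniform perturbation for which an exact pure equilibrium exists.

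## 1 Introduction

In the higher-order approach to game theory, which originates with Escardó and Oliva [5, 6], a player is described by a selection function of type $(X\to R)\to X$. Its argument, called a context, gives the outcome to which each move would lead. Selection functions have a product, which performs backward induction, and this product can be infinite. If $R$ is discrete and $q:\prod_{i<\omega}X_i\to R$ is continuous, then

$$\Big(\bigotimes_{i<\omega}\varepsilon_i\Big)(q)$$

is defined and is the play of a subgame perfect equilibrium. Nothing is assumed about the players $\varepsilon_i$.

The price is continuity, which says that the outcome is always settled after finitely many moves. It cannot simply be dropped. Suppose that players $0,1,2,\dots$ may in turn do a job or pass it on. They all want the job done eventually, and they all pass when indifferent. Then a player does the job exactly when no later player would, which is Yablo's paradox [13]. The fault lies with the tie-breaking rule. If the players use the multi-valued $\arg\max$, it is an equilibrium for each of them to do the job.

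Multi-valued, or nondeterministic, selection functions were studied in sequential games by Bolt, Hedges and Zahn [2], following experiments of Hedges with infinitely repeated games [10]. For finite games they characterise the selection functions whose monadic product computes the rational plays, and they show that this product need not give the set of subgame perfect plays. We take that set itself as the product. Which nondeterministic selection functions then have nonempty infinite products, when no continuity is assumed?

For finitely many outcomes we answer this with a condition on a single round, called *promptness* (Definition 5).

> **Characterisation (Theorems 9 and 14).** Let $R$ be finite. A game whose selection functions are all prompt has a subgame perfect equilibrium. It may have any ordinal length, any sets of moves and any outcome function. If $\varepsilon$ is not prompt, then some game of length $\omega$ between $\varepsilon$ and utility maximisers has no subgame perfect equilibrium.

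Over a finite $R$ there is therefore a largest class of nonempty-valued selection functions that contains the maximisers and is closed under infinite products. It includes every nonempty-valued selection function that is *closed*, meaning that it never separates two moves with the same outcome. In particular, Escardó and Oliva's existence theorem for attainable quantifiers needs no continuity when $R$ is finite.

With infinitely many outcomes, or with chance moves, exact equilibria can fail to exist even for maximisers. We prove that a small perturbation restores them.

> **Chance moves (Theorem 18).** Consider a game of length $\omega$ with countably branching chance moves, nonempty-valued closed selection functions, and a Borel outcome function with values in a compact convex subset of a Banach space. There are arbitrarily small uniform perturbations of the outcome function for which the game has an exact pure subgame perfect equilibrium.

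The players' choices among lotteries need not be transitive or continuous, and need not obey the expected utility axioms.

In a higher-order game each position has its own decision maker. For a classical player who moves infinitely often, subgame perfection in this sense is known as *weak* subgame perfection. Stability against infinitely many deviations can be impossible even with three outcomes [12], and we do not claim it.

The closest earlier result is that games of length $\omega$ without chance, with finitely many linearly ranked outcomes, have weak subgame perfect equilibria. This is implicit in Flesch et al. [8] and explicit in Bruyère, Le Roux, Pauly and Raskin [4]. From these papers we take the idea of shrinking sets of candidate outcomes transfinitely. Their proofs that the sets remain nonempty use each player's worst remaining outcome, which has no meaning for a general selection function. Existence results for general selection functions assume continuity or a well-founded tree [5, 6, 7]. A dichotomy of the same shape as ours, for determinacy of zero-sum concurrent games, is proved in [3].

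**Outline.** Section 2 fixes notation. Section 3 defines promptness and proves that it is necessary. Section 4 proves that it is sufficient. Section 5 treats chance moves. The proofs of some auxiliary statements are in the appendix.

## 2 Preliminaries

We work with sets and use the axiom of choice. The full powerset is written $\mathcal P$.

### 2.1 Selection functions

**Definition 1.** Let $X$ and $R$ be nonempty sets. A *context* is a function $k:X\to R$. A *selection function* is a function $\varepsilon:(X\to R)\to\mathcal P(X)$. It is

- *total* if $\varepsilon(k)\ne\varnothing$ for all $k$;
- *closed* if $x\in\varepsilon(k)$ and $k(y)=k(x)$ imply $y\in\varepsilon(k)$;
- a *maximiser* if $\varepsilon(k)=\arg\max(u\circ k)$ for some fixed $u:R\to\mathbb R$.

Maximisers are closed, and they are total if $X$ or $R$ is finite. A *quantifier* is a function $\varphi:(X\to R)\to\mathcal P(R)$. It is *attainable* if $\varphi(k)$ always meets the image of $k$. The total closed selection functions are exactly those of the form $\varepsilon(k)=k^{-1}(\varphi(k))$ with $\varphi$ attainable. Examples include choosing the second best outcome, or the outcome nearest to the average [11].

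### 2.2 Higher-order sequential games

We write $s\sqsubseteq t$ if the sequence $s$ is an initial segment of $t$, and $s\sqsubset t$ if it is a proper one. In the latter case $t_s$ is the entry of $t$ that follows $s$.

**Definition 2.** A *tree* is a nonempty set $T$ of ordinal-indexed sequences that is closed under initial segments and unions of chains. Its elements are *positions*. The maximal positions are *plays* and the others are *partial plays*. The set of moves at a partial play $s$ is $X_s=\{x\mid sx\in T\}$. A *game* over $R$ consists of

- a tree $T$;
- an outcome function $q$ from plays to $R$;
- a selection function $\varepsilon_s:(X_s\to R)\to\mathcal P(X_s)$ for every partial play $s$.

A *strategy profile* $\sigma$ chooses a move $\sigma(s)\in X_s$ at every partial play. Following $\sigma$ from a position $s$, and taking unions at limit stages, produces a play $s^\sigma$. The *value* of $s$ is $V_\sigma(s)=q(s^\sigma)$.

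**Definition 3.** A strategy profile $\sigma$ is a *subgame perfect equilibrium* (SPE) if

$$\sigma(s)\in\varepsilon_s\big(\lambda x.\,V_\sigma(sx)\big)$$

for every partial play $s$. The *subgame perfect product* of the $\varepsilon_s$ is the selection function on the set of plays given by

$$\big(\boxtimes_s\,\varepsilon_s\big)(q)=\{\langle\rangle^\sigma\mid \sigma\text{ is an SPE for }q\}.$$

For finite games and single-valued selection functions this is the product of Escardó and Oliva. For two rounds it is the set $\mathrm{SP}(q,\varepsilon,\delta)$ of [2].

## 3 Prompt selection functions

In this section and the next, $R$ is finite. We test a player by placing a filter behind each of her moves.

**Definition 4 (Gate).** A *gate* on $X$ consists of a linear order $\le$ on $R$ and functions $a,b:X\to R$ with $a(x)\le b(x)$ for all $x$. It transforms a context $h$ into the context

$$\hat h(x)=\begin{cases}h(x)&\text{if }h(x)<a(x)\\ b(x)&\text{otherwise.}\end{cases}$$

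**Definition 5 (Prompt selection function).** A selection function $\varepsilon$ *passes* a gate if there are a context $h$ and a move $x$ such that

$$x\in\varepsilon(\hat h)\qquad\text{and}\qquad h(x)=b(x)=\max h.$$

It is *prompt* if it passes every gate.

Think of $h(x)$ as an outcome promised for later and of $b(x)$ as an outcome available now. Promises below $a(x)$ get through the gate, and the others are replaced by $b(x)$. The order is not a preference. A prompt player will, in some situation, take an outcome now when nothing higher in the order has been promised.

If $a$ is constantly $\min R$ then $\hat h=b$, so prompt selection functions are total. When $X$ is finite, promptness is a finite check.

**Example 6.** The player from the introduction has $X=\{\mathsf{do},\mathsf{pass}\}$ and $R=\{\mathsf{done},\mathsf{undone}\}$. She is not prompt. Take the gate with $\mathsf{done}<\mathsf{undone}$ and

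$$a(\mathsf{do})=b(\mathsf{do})=\mathsf{done},\qquad a(\mathsf{pass})=b(\mathsf{pass})=\mathsf{undone}.$$

For $x=\mathsf{do}$ the equations in Definition 5 force $\hat h$ to be constant, and then she selects only $\mathsf{pass}$. For $x=\mathsf{pass}$ they force $\hat h=b$, and then she selects only $\mathsf{do}$.

**Proposition 7.** *A total selection function $\varepsilon$ is prompt in each of the following cases.*

1. *$\varepsilon$ is closed.*
2. *If $x\in\varepsilon(k)$ and $k'(y)\in\{k(y),k(x)\}$ for all $y$, then $x\in\varepsilon(k')$.*
3. *Whether $x\in\varepsilon(k)$ never depends on the value $k(x)$.*

The second case covers a player who maximises over a fixed nonempty subset of her moves. The third covers a player who chooses between two moves by looking at the outcome of a third move. With only two moves, promptness has a simple form, which shows the need for nondeterminism.

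**Proposition 8.** *A total selection function on two moves is prompt if and only if $\varepsilon(k)=\{x\}$ always implies $x\in\varepsilon(\lambda y.\,k(x))$. A single-valued selection function on two moves is prompt if and only if it is constant.*

Every gate defines a *loop game* for $\varepsilon$. After $\varepsilon$ chooses $x$, a gatekeeper either stops the game with outcome $b(x)$ or starts it again. All infinite plays have outcome $\max R$.

```
        x                     repeat
  ε --------> gatekeeper x ----------> ε ----> ...
                   |
                   | stop
                   v
                  b(x)
```

The gatekeeper for $x$ is a maximiser. His utility is $2$ on outcomes below $a(x)$, $1$ on $b(x)$ and $0$ elsewhere.

**Theorem 9.** *If the loop game of a gate has an SPE, then $\varepsilon$ passes that gate.*

*Proof.* Suppose that $\sigma$ is an SPE and that $\varepsilon$ does not pass the gate. For each position $t$ at which $\varepsilon$ moves, put $h_t(x)=V_\sigma(t\,x\,\mathsf{repeat})$. The gatekeepers' utilities give $V_\sigma(tx)=\hat h_t(x)$. Hence $\sigma(t)\in\varepsilon(\hat h_t)$.

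Let $r$ be the greatest value of any position at which $\varepsilon$ moves. Take such a position $t$ of value $r$ and let $x=\sigma(t)$. Then $\hat h_t(x)=r$ and $\max h_t\le r$.

If $h_t(x)\ge a(x)$, then $b(x)=r$. Raising $h_t(x)$ to $r$ leaves $\hat h_t$ unchanged and shows that $\varepsilon$ passes the gate. So we must have $h_t(x)=r<a(x)$. The gatekeeper therefore repeats, and the next position of $\varepsilon$ again has value $r$.

By induction $t^\sigma$ is infinite, so $r=\max R$. This contradicts $r<a(x)$. ∎

## 4 Relation to subgame perfect equilibria

We now show that loop games are the only obstruction. We attach a set of candidate outcomes to each position. As in the definition of witnessing in [2], a move is justified by choosing one candidate after each available move. Here the witness must also agree with the outcome that actually follows the chosen move.

**Definition 10 (Labelling).** A *labelling* assigns a nonempty set $\Lambda(s)\subseteq R$ to each position, with $\Lambda(p)=\{q(p)\}$ for each play $p$. A *$\Lambda$-context* at $s$ is a context with $k(x)\in\Lambda(sx)$ for all $x\in X_s$. Put

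$$\mathrm{Acc}_\Lambda(s,x)=\{k(x)\mid k\text{ is a $\Lambda$-context at $s$ and }x\in\varepsilon_s(k)\}.$$

The move $x$ is *safe* at $s$ if $\mathrm{Acc}_\Lambda(s,x)=\Lambda(sx)$. For $s\sqsubseteq u$, we say that $\Lambda$ *supports $r$ from $s$ to $u$* if $r\in\mathrm{Acc}_\Lambda(t,u_t)$ whenever $s\sqsubseteq t\sqsubset u$. Finally,

$$\Lambda^*(s)=\{q(p)\mid p\sqsupseteq s\text{ is a play and $\Lambda$ supports $q(p)$ from $s$ to $p$}\}.$$

Labellings are ordered by pointwise inclusion. Support is preserved when a labelling is enlarged.

**Definition 11 (Saturated labelling).** A labelling $\Theta$ is *grounded in* $\Lambda$ if, for all $s$ and $r\in\Theta(s)$, there is $u\sqsupseteq s$ such that $r\in\Lambda(u)$ and $\Theta$ supports $r$ from $s$ to $u$. A labelling $\Lambda$ is *saturated* if it contains every labelling grounded in it.

**Lemma 12.** *There is a minimal saturated labelling. Moreover, every saturated $\Lambda$ has the following properties.*

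1. *If $r\in\Lambda(u)$ and $\Lambda$ supports $r$ from $s$ to $u$, then $r\in\Lambda(s)$. In particular $\Lambda^*\subseteq\Lambda$.*
2. *If no $\Lambda^*(s)$ is empty, then $\Lambda^*$ is a saturated labelling.*

*Proof.* The greatest labelling is saturated. The intersection of a chain of saturated labellings is a labelling because $R$ is finite. It is saturated because anything grounded in it is grounded in every member of the chain. Zorn's lemma gives a minimal one.

For (1), adding $r$ to $\Lambda(s)$ produces a labelling grounded in $\Lambda$.

For (2), let $\Theta$ be grounded in $\Lambda^*$. Then it is grounded in $\Lambda$, so $\Theta\subseteq\Lambda$. Thus $\Lambda$ supports any $r\in\Theta(s)$ from $s$ to some $u$ with $r\in\Lambda^*(u)$, and from $u$ to a play with outcome $r$. Hence $r\in\Lambda^*(s)$. ∎

The next lemma is the familiar self-generation argument [1, 4], extended to ordinal length.

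**Lemma 13.** *If a labelling satisfies $\Lambda^*=\Lambda$, then the game has an SPE.*

The difficulty is to show that $\Lambda^*$ is never empty. From a position where it is empty we will extract a game with one outcome fewer, whose equilibrium contradicts saturation.

**Theorem 14.** *Over a finite set $R$, every game whose selection functions are all prompt has an SPE.*

*Proof.* We prove slightly more. Say that a gate on $X_s$ *respects plays* if $a(x)=\min R$ and $b(x)=q(sx)$ whenever $sx$ is a play. Call a game *prompt* if each $\varepsilon_s$ passes every gate that respects plays. In a prompt game $\varepsilon_s(k)\neq\varnothing$ for every labelling $\Lambda$ and every $\Lambda$-context $k$, as we see by taking $a=\min R$ and $b=k$.

We show by induction on $|R|$ that prompt games have an SPE. The case $|R|=1$ is immediate. Let $|R|\ge2$ and let $\Lambda$ be a minimal saturated labelling. Call $s$ *dead* if $\Lambda^*(s)=\varnothing$. If no position is dead, then $\Lambda^*=\Lambda$ by Lemma 12, and Lemma 13 applies. So suppose that there is a dead position, and choose one, $s_0$, for which $A=\Lambda(s_0)$ has least size.

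**Step 1: the dead region.** Let $S$ consist of the positions $u\sqsupseteq s_0$ such that

- $\Lambda(t)=A$ whenever $s_0\sqsubseteq t\sqsubseteq u$, and
- $u_t$ is safe at $t$ whenever $s_0\sqsubseteq t\sqsubset u$.

For $u\in S$, the labelling $\Lambda$ supports every element of $A$ from $s_0$ to $u$. Therefore $u$ is dead, and in particular is not a play.

An *exit* is a minimal extension of $s_0$ outside $S$. We claim that every exit $u$ is of one of two kinds:

- $u=tx$, where $t\in S$ and $x$ is not safe at $t$;
- $u$ has limit length and $\Lambda(u)\not\subseteq A$.

Otherwise $\Lambda(u)\subseteq A$, by Lemma 12(1) in the successor case, and $\Lambda$ supports every element of $\Lambda(u)$ from $s_0$ to $u$. Then $u$ is dead. The choice of $s_0$ gives $\Lambda(u)=A$, so $u\in S$, a contradiction.

For each exit choose $v(u)\in\Lambda(u)$, with $v(tx)\notin\mathrm{Acc}_\Lambda(t,x)$ for the first kind and $v(u)\notin A$ for the second. Fix $r\in A$. For $t\in S$ define a $\Lambda$-context by

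$$k_t(x)=\begin{cases}r&\text{if }tx\in S\\ v(tx)&\text{otherwise.}\end{cases}$$

By the choice of $v$,

$$\varnothing\ne\varepsilon_t(k_t)\subseteq\{x\mid tx\in S\}.\tag{$\star$}$$

**Step 2: a game over $R'=R\setminus\{r\}$.** The positions of the new game are the elements of $S$ and the exits $u$ with $v(u)\ne r$, regarded as sequences that start after $s_0$. All exits of limit length are retained, so these positions form a tree. By $(\star)$ its plays are exactly the retained exits. Its outcome function is $v$.

Let $X'_t$ be its set of moves at $t\in S$. A *completion* of $k':X'_t\to R'$ is a context $k:X_t\to R$ such that

$$k(x)\in\{k'(x),r\}\ \text{ if }tx\in S,\qquad k(x)=v(tx)\ \text{ otherwise.}$$

The new selection functions are

$$\varepsilon'_t(k')=\{x\in X'_t\mid x\in\varepsilon_t(k)\text{ and }k(x)=k'(x)\text{ for some completion }k\text{ of }k'\}.$$

**Step 3: the new game is prompt.** Take a gate $(\le,a',b')$ on $X'_t$ that respects the plays of the new game. Extend its order to $R$ by making $r$ least. Let $a,b$ agree with $a',b'$ where $tx\in S$, and put $a(x)=r$ and $b(x)=v(tx)$ elsewhere. This gate on $X_t$ respects the plays of the original game. Hence there are $h$ and $x\in\varepsilon_t(\hat h)$ with $h(x)=b(x)=\max h$.

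If $b(x)=r$, then $tx$ is an exit and $h$ is constantly $r$. This gives $\hat h=k_t$ and contradicts $(\star)$. So $b(x)\in R'$, which implies $x\in X'_t$ and $b(x)=b'(x)$.

Let $h'$ be the restriction of $h$ to $X'_t$, with every value $r$ replaced by $\min R'$. Then $h'(x)=b'(x)=\max h'$. Let $k'$ be the result of applying the gate $(\le,a',b')$ to $h'$. For $ty\in S$ we have $\hat h(y)=r$ if $h(y)=r$, and $\hat h(y)=k'(y)$ otherwise. For the remaining moves $\hat h(y)=v(ty)$. Thus $\hat h$ is a completion of $k'$. Since $\hat h(x)=b(x)=k'(x)$, we obtain $x\in\varepsilon'_t(k')$, as required.

**Step 4: the contradiction.** By the induction hypothesis the new game has an SPE $\sigma$. Write $V$ for its values. Define a labelling of the original game by

$$\Theta(t)=\Lambda(t)\cup\{V(t)\}\ \text{ for }t\in S,\qquad \Theta(t)=\Lambda(t)\ \text{ otherwise.}$$

Because $r\in A$, every completion of $\lambda x.V(tx)$ is a $\Theta$-context. The equilibrium condition therefore gives

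$$V(t)\in\mathrm{Acc}_\Theta(t,\sigma(t))\qquad\text{for all }t\in S.$$

Hence $\Theta$ supports $V(t)$ from $t$ to the exit $t^\sigma$, where $V(t)=v(t^\sigma)\in\Lambda(t^\sigma)$. So $\Theta$ is grounded in $\Lambda$, and saturation gives $\Theta=\Lambda$.

Now consider the exit $u=s_0^\sigma$. It is not of the second kind, because $v(u)=V(s_0)\in\Theta(s_0)=A$. So $u=tx$ with $x=\sigma(t)$. Then $v(u)=V(t)\in\mathrm{Acc}_\Lambda(t,x)$, contrary to the choice of $v$. ∎

Together, Theorems 9 and 14 identify the selection functions that have infinite products.

**Corollary 15.** *Let $R$ be finite. A selection function $\varepsilon$ is prompt if and only if every game between $\varepsilon$ and maximisers has an SPE. The prompt selection functions form the largest class of total selection functions that contains the maximisers and is closed under the products $\boxtimes$.*

*Proof.* Maximisers are prompt by Proposition 7, so the first statement follows from Theorems 9 and 14.

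Let $\zeta$ be a product of prompt selection functions over a tree $T$, and consider a loop game for $\zeta$. Replace each move of $\zeta$ by a copy of $T$. The resulting game, which may be longer than $\omega$, has an SPE by Theorem 14. On each copy of $T$ this profile is an SPE for the values at the end of that copy. It therefore induces an SPE of the loop game, and $\zeta$ is prompt by Theorem 9.

Conversely, let $\varepsilon$ belong to a class with the stated properties. The product over the tree of any loop game for $\varepsilon$ is total, so that game has an SPE. Hence $\varepsilon$ is prompt. ∎

**Corollary 16.** *Let $R$ be finite, and place an attainable quantifier $\varphi_s$ at each partial play of any tree. For every outcome function there is a strategy profile that is optimal in the sense of [6], meaning that $V_\sigma(s)\in\varphi_s(\lambda x.V_\sigma(sx))$ for all partial plays $s$.*

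*Proof.* Apply Proposition 7 and Theorem 14 to $\varepsilon_s(k)=k^{-1}(\varphi_s(k))$. ∎

## 5 Relation to chance moves

In this section all plays have length $\omega$, with shorter plays padded by forced moves. The sets of plays through a given partial play generate a topology. The set $R$ is a nonempty closed bounded convex subset of a separable Banach space. The main example is the set of lotteries on a finite set.

**Definition 17.** In a *game with chance*, each partial play $s$ is either a *decision position*, which has a selection function $\varepsilon_s$, or a *chance position*, which has a countable set $X_s$ and a probability distribution $\mu_s$ on $X_s$ of full support. The outcome function $q$ is Borel. A strategy profile $\sigma$ chooses a move at each decision position, and $V_\sigma(s)$ is the expectation of $q$ when $\sigma$ is followed from $s$. The profile is an *SPE* if the condition of Definition 3 holds at every decision position.

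Write $T_\sigma(s)$ for the set of partial plays reached from $s$ with positive probability, including $s$. It is countable, so the expectation is well defined even if players have uncountably many moves.

An SPE need not exist. Suppose that maximisers $n=2,3,\dots$ may in turn stop the game and obtain a common prize with probability $1-1/n$, and that never stopping gives nothing. Again each player stops exactly when no later player would.

**Theorem 18.** *The following are equivalent.*

1. *$R$ is compact.*
2. *For every game with chance over $R$ whose selection functions are total and closed, and every $\delta>0$, there is a Borel outcome function $q'$ into $R$ with $\sup\|q'-q\|\le\delta$ for which the game has an SPE.*

In the appendix we deduce this from the following Euclidean version, in which the selection functions are defined on all $\mathbb R^d$-valued contexts.

**Proposition 19.** *Consider a game with chance over $\mathbb R^d$, where $d\geq1$, with a bounded Borel outcome function $q$ and total closed selection functions. For every $\delta>0$ there is a Borel $q'$ with $\sup|q'-q|\le\delta$ for which the game has an SPE.*

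The rest of this section proves Proposition 19. Fix $\delta$ and a closed ball $K$ containing the range of $q$. Let $B$ and $\bar B$ be the open and closed unit balls.

A *compact labelling* assigns a nonempty compact set $\Lambda(s)\subseteq K$ to each partial play. Witnesses will be drawn from the thickened sets $\Lambda(s)+\delta B$. For $\eta\ge0$, call a point $c$ *$\eta$-accepted* at $(s,x)$ if

$$|r-c|<\delta-\eta\quad\Longrightarrow\quad r\in\mathrm{Acc}_{\Lambda+\delta B}(s,x).$$

Any point within $\eta'$ of an $\eta$-accepted point is $(\eta+\eta')$-accepted. Acceptance is preserved when $\Lambda$ is enlarged.

For a uniformly bounded family $\Gamma$ of nonempty sets, put

$$E^\sigma_t\Gamma=\begin{cases}\Gamma(t\sigma(t))&\text{at a decision position }t\\ \big\{\sum_x\mu_t(x)\,r_x \;\big|\; r_x\in\Gamma(tx)\big\}&\text{at a chance position }t.\end{cases}$$

**Definition 20 (Admissible labelling).** An *envelope* for $\Lambda$ at $s$ consists of a profile $\sigma$ and uniformly bounded compact sets $\Gamma(t)$, for $t\in T_\sigma(s)$, such that

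$$\Lambda(t)\subseteq\Gamma(t),\qquad V_\sigma(t)\in\Gamma(t),\qquad E^\sigma_t\Gamma\subseteq\Gamma(t).$$

It is *$\eta$-tight* at $t$ if $\Gamma(t)\subseteq\Lambda(t)+\eta\bar B$. A compact labelling is *admissible* if it satisfies:

- **(A1)** If $s$ is a decision position and $c\in\Lambda(sx)$ is $0$-accepted at $(s,x)$, then $c\in\Lambda(s)$.
- **(A2)** For all $s$ and $\eta>0$, some envelope at $s$ is $\eta$-tight at $s$.

The profile in an envelope may make moves that the players reject. The next lemma provides a replacement move.

**Lemma 21.** *Let $U=\Lambda+\delta B$ and let $t$ be a decision position. If $r\in U(ty)\setminus\mathrm{Acc}_U(t,y)$, then some move $x$ is safe for $U$ at $t$ and has $r\notin U(tx)$.*

*Proof.* Otherwise we can define a $U$-context $k$ as follows. Put $k(x)=r$ if $x=y$ or $x$ is safe. For every other move choose $k(x)\in U(tx)\setminus\mathrm{Acc}_U(t,x)$. Take $x\in\varepsilon_t(k)$. Then $k(x)\in\mathrm{Acc}_U(t,x)$, so $x$ is safe and $k(x)=k(y)$. Closedness gives $y\in\varepsilon_t(k)$, so $r\in\mathrm{Acc}_U(t,y)$, a contradiction. ∎

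We must ensure that only finitely many replacements occur along a play, since otherwise we lose control of $q$. The number of elements of a label is no longer a useful measure of progress. Volume takes its place.

**Lemma 22.** *Fix $\eta>0$. For nonempty compact $C\subseteq\mathbb R^d$ put $\Phi(C)=\mathrm{vol}(C+\frac\eta2\bar B)^{1/d}$.*

1. *If $\mu$ is a countable probability distribution, the $C_x$ are uniformly bounded and $\sum_x\mu(x)C_x\subseteq C$, then $\sum_x\mu(x)\Phi(C_x)\le\Phi(C)$.*
2. *There is $\gamma>0$ such that $\Phi(D)\ge\Phi(C)+2\gamma$ whenever $C\subseteq K\cap D$ and $D\not\subseteq C+\eta\bar B$.*
3. *$\Phi(C+\theta\bar B)\to\Phi(C)$ as $\theta\downarrow0$.*

**Lemma 23.** *Let $\Lambda$ be admissible. For all $s$ and $\eta>0$ there is an envelope $(\sigma,\Gamma)$ at $s$ that is $\eta$-tight everywhere and has the following property. At each decision position $t\in T_\sigma(s)$, every point of $\Gamma(t\sigma(t))$ is $\eta$-accepted at $(t,\sigma(t))$.*

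*Proof.* It suffices to obtain the conclusion with $3\eta$. Take $\Phi$ and $\gamma$ from Lemma 22. We construct $\sigma$ forwards from $s$. Each position $t$ that is reached receives a counter $n(t)$ and an envelope $(\sigma_t,\Gamma_t)$ at $t$ that is $\eta$-tight at $t$. Write $G(t)=\Gamma_t(t)$. Call this envelope *fresh* if

$$G(t)\subseteq\Lambda(t)+2^{-n(t)}\eta\bar B\qquad\text{and}\qquad\Phi(G(t))\le\Phi(\Lambda(t))+\gamma.$$

Fresh envelopes exist by (A2) and Lemma 22(3). Start with $n(s)=0$ and a fresh envelope. At a position $t$ there are two cases.

*Case 1.* Either $t$ is a chance position, or every point of $\Lambda(ty)$ is $\eta$-accepted at $(t,y)$, where $y=\sigma_t(t)$. Let $\sigma$ follow $\sigma_t$ at $t$. Put $D(u)=\Gamma_t(u)$ for each successor $u$ that is reached.

*Case 2.* Some $c\in\Lambda(ty)$ is not $\eta$-accepted at $(t,y)$. Choose $r\notin\mathrm{Acc}_{\Lambda+\delta B}(t,y)$ with $|r-c|<\delta-\eta$, and take $x$ from Lemma 21. Every point of $\Lambda(tx)$ is $0$-accepted at $(t,x)$, so (A1) gives $\Lambda(tx)\subseteq\Lambda(t)\subseteq G(t)$. The point $c$ lies in $\Gamma_t(ty)\subseteq G(t)$. Its distance from $\Lambda(tx)$ exceeds $\eta$, because the distance of $r$ from $\Lambda(tx)$ is at least $\delta$. Put $\sigma(t)=x$ and $D(tx)=G(t)$.

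In both cases $\Lambda(u)\subseteq D(u)$ and $E_t^\sigma D\subseteq G(t)$. If $D(u)\subseteq\Lambda(u)+\eta\bar B$, which can happen only in Case 1, then $u$ inherits the counter and envelope of $t$, and $G(u)=D(u)$. Otherwise we *restart* at $u$: put $n(u)=n(t)+1$ and take a fresh envelope.

Whether or not we restart, Lemma 22(2) gives

$$\Phi(G(u))+\gamma n(u)\le\Phi(D(u))+\gamma n(t).$$

By Lemma 22(1), $\Phi(G)+\gamma n$ is a nonnegative supermartingale under $\sigma$. From any position in $T_\sigma(s)$, the number of restarts therefore has finite expectation.

Define $\Gamma(t)=G(t)+2^{-n(t)}\eta\bar B$. For each successor $u$ reached from $t$ we have $\Gamma(u)\subseteq D(u)+2^{-n(t)}\eta\bar B$. Hence $E_t^\sigma\Gamma\subseteq\Gamma(t)$. Also

$$\Lambda(t)\subseteq\Gamma(t)\subseteq\Lambda(t)+2\eta\bar B.$$

At a decision position all points of $\Lambda(t\sigma(t))$ are $\eta$-accepted, so all points of $\Gamma(t\sigma(t))$ are $3\eta$-accepted.

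It remains to show that $V_\sigma(t)\in\Gamma(t)$. Put $w(u)=V_{\sigma_u}(u)\in\Gamma(u)$. Let $u_m$ be the random position $m$ moves after $t$ under $\sigma$. Iterating the inclusion $E^\sigma\Gamma\subseteq\Gamma$ gives $\mathbb E\,w(u_m)\in\Gamma(t)$. Using the same chance moves, $\sigma$ and $\sigma_u$ generate the same play from $u$ unless there is a later restart. Therefore

$$|\mathbb E\,w(u_m)-V_\sigma(t)|\le\mathrm{diam}(K)\cdot\Pr(\text{there is a restart after }u_m)\longrightarrow0.$$

As $\Gamma(t)$ is closed, it contains $V_\sigma(t)$. ∎

Call $\sigma$ *$\eta$-viable* at $s$ if $V_\sigma(t)$ is $\eta$-accepted at $(t,\sigma(t))$ for every decision position $t\in T_\sigma(s)$. The profile in Lemma 23 is $\eta$-viable at each position of $T_\sigma(s)$.

**Lemma 24.** *There is a compact labelling $\Lambda$ such that, for all $s$ and $\eta>0$, every point of $\Lambda(s)$ is a limit of values $V_\sigma(s)$ of profiles that are $\eta$-viable at $s$.*

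*Proof.* The constant labelling $K$ is admissible. The intersection $\Lambda$ of a chain of admissible labellings is a compact labelling, and it satisfies (A1) by monotonicity of acceptance. For (A2), compactness gives a member of the chain whose label at $s$ lies in $\Lambda(s)+\frac\eta2B$. An envelope for that member which is $\frac\eta2$-tight at $s$ serves for $\Lambda$. By Zorn's lemma we may therefore fix a minimal admissible $\Lambda$. Viability will refer to this labelling. Put

$$C_\eta(s)=(\Lambda(s)+\eta\bar B)\cap\overline{\{V_\sigma(s)\mid\sigma\text{ is $\eta$-viable at }s\}},\qquad \Lambda'(s)=\bigcap_{\eta>0}C_\eta(s).$$

The sets $C_\eta(s)$ are compact and nested, and they are nonempty by Lemma 23. So $\Lambda'\subseteq\Lambda$ is a compact labelling. It suffices to show that it is admissible, for then $\Lambda'=\Lambda$.

(A1). Let $c\in\Lambda'(sx)$ be $0$-accepted for $\Lambda'$. It is then $0$-accepted for $\Lambda$, so $c\in\Lambda(s)$. Take a profile that is $\eta$-viable at $sx$ with value within $\eta$ of $c$. Making it play $x$ at $s$ gives a profile that is $\eta$-viable at $s$. Such values come arbitrarily close to $c$, so $c\in C_\eta(s)$ for every $\eta$.

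(A2). Given $s$ and $\theta>0$, choose $\eta$ with $C_{2\eta}(s)\subseteq\Lambda'(s)+\theta\bar B$. Take $(\sigma,\Gamma)$ from Lemma 23. For $t\in T_\sigma(s)$, let $\Gamma'(t)$ be the closure of

$$\{V_\tau(t)\mid\tau\text{ is $2\eta$-viable at $t$ and }V_\tau(t)\in\Gamma(t)+\eta\bar B\}.$$

This set contains $V_\sigma(t)$. It also contains $\Lambda'(t)$, whose points lie in $\Gamma(t)$ and are limits of values of $2\eta$-viable profiles.

Suppose that such a profile is given at each successor that $\sigma$ reaches from $t$. Combine them, playing $\sigma(t)$ if $t$ is a decision position. The resulting value lies in $E^\sigma_t\Gamma+\eta\bar B\subseteq\Gamma(t)+\eta\bar B$. At a decision position it is $2\eta$-accepted, so the combined profile is $2\eta$-viable at $t$. Passing to closures gives $E^\sigma_t\Gamma'\subseteq\Gamma'(t)$.

Thus $(\sigma,\Gamma')$ is an envelope for $\Lambda'$. It is $\theta$-tight at $s$ because $\Gamma'(s)\subseteq C_{2\eta}(s)$. ∎

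*Proof of Proposition 19.* Take $\Lambda$ from Lemma 24 and put $U=\Lambda+\delta B$. Suppose that we are given a position $s$ and a target $v\in U(s)$. Choose $c\in\Lambda(s)$ and $\eta>0$ with $|v-c|<\delta-2\eta$. Choose a profile $\sigma$ that is $\eta$-viable at $s$ with $|V_\sigma(s)-c|\le\eta$. The *shift* $\beta=v-V_\sigma(s)$ has $|\beta|<\delta-\eta$. Hence at each decision position $t\in T_\sigma(s)$ there is a $U$-context $k_t$ with

$$\sigma(t)\in\varepsilon_t(k_t),\qquad k_t(\sigma(t))=V_\sigma(t)+\beta.$$

Call $T_\sigma(s)$ a *block*. Build a first block at the root, with any target. For each decision position $t$ in a block and each $y\ne\sigma(t)$, build a new block at $ty$ with target $k_t(y)$. Continuing in this way partitions the partial plays into blocks, and their profiles combine into one profile.

Let $q'(p)=q(p)+\beta$ if $p$ eventually remains in a block with shift $\beta$, and $q'(p)=q(p)$ otherwise. Plays of the first kind form an $F_\sigma$ set, on which the shift is a pointwise limit of continuous functions. So $q'$ is Borel, and $|q'-q|<\delta$.

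The combined profile never leaves the block in which it starts. Its value for $q'$ at a position $t$ is thus $V_\sigma(t)+\beta$, where $\sigma$ and $\beta$ belong to the block of $t$. At the root of a block this is the target. The context at each decision position $t$ is therefore exactly $k_t$, and the profile is an SPE for $q'$. ∎

Unlike Corollary 15, Theorem 18 gives only a sufficient condition on the players. We leave open the exact condition in the presence of chance.

## 6 Appendix: Proofs

*Proof of Proposition 7.* Fix a gate.

(1) Choose $x$ with $b(x)$ least, let $h$ be constantly $b(x)$, and take $z\in\varepsilon(\hat h)$. If $h(z)<a(z)$, then $\hat h(z)=b(x)=\hat h(x)$, so $x\in\varepsilon(\hat h)$ and we are done. Otherwise raise $h(z)$ to $b(z)$. This leaves $\hat h$ unchanged, and $z$ satisfies Definition 5.

(2) Take $x\in\varepsilon(b)$ and let $h$ be constantly $b(x)$. Then $\hat h(y)\in\{b(y),b(x)\}$ for all $y$, so $x\in\varepsilon(\hat h)$.

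(3) Let $h$ be constantly $\min R$ and take $x\in\varepsilon(\hat h)$. Raising $h(x)$ to $b(x)$ changes $\hat h$ at most at $x$, so $x$ remains selected. ∎

*Proof of Proposition 8.* Call the moves $x$ and $y$. Suppose that $\varepsilon(k)=\{x\}$, but that $x$ is not selected in the constant context with value $r=k(x)$. Then $k(y)\ne r$. Order $R$ with $r$ least. Put $b=k$ and $a(x)=r$, and let $a(y)$ be the second least outcome. For $x$, the equations in Definition 5 force $\hat h$ to be constantly $r$. For $y$, they force $\hat h=k$. In neither case is the move selected, so $\varepsilon$ is not prompt.

Conversely, assume the condition and take a gate, say with $b(x)\le b(y)$. If $y\in\varepsilon(b)$, use $h=b$ and the move $y$. Otherwise $\varepsilon(b)=\{x\}$. Let $h$ be constantly $b(x)$. Then $\hat h$ equals $b$ or $h$, and $x$ is selected in both.

A constant single-valued $\varepsilon$ satisfies the condition. Suppose finally that $\varepsilon$ is single-valued and prompt, with $\varepsilon(k)=\{x\}$ and $\varepsilon(k')=\{y\}$. Then only $x$ is selected in the constant context $k(x)$, and only $y$ in the constant context $k'(y)$. By the condition, neither move can be selected in the context $x\mapsto k'(y)$, $y\mapsto k(x)$. This is a contradiction. ∎

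*Proof of Lemma 13.* By recursion on length we choose for each position $s$ a play $\pi(s)\sqsupseteq s$ such that $\Lambda$ supports $q(\pi(s))$ from $s$ to $\pi(s)$. We maintain that $\pi(s)=\pi(t)$ whenever $t\sqsubseteq s\sqsubseteq\pi(t)$.

Once $\pi(t)$ is chosen for a partial play $t$, put $\sigma(t)=\pi(t)_t$. Also fix a $\Lambda$-context $k_t$ with $\sigma(t)\in\varepsilon_t(k_t)$ and $k_t(\sigma(t))=q(\pi(t))$.

If $s\sqsubseteq\pi(t)$ for some $t\sqsubset s$, put $\pi(s)=\pi(t)$. By the maintained property this does not depend on $t$. Otherwise choose any supported play, requiring it to have outcome $k_t(x)$ if $s=tx$. This is possible because $\Lambda^*(s)=\Lambda(s)$.

Then $s^\sigma=\pi(s)$ for all $s$, and $V_\sigma(tx)=k_t(x)$ for all $t$ and $x$. So $\sigma$ is an SPE. ∎

*Proof of Lemma 22.* Put $\rho=\eta/2$. The Brunn–Minkowski inequality [9] states that

$$\mathrm{vol}(A+A')^{1/d}\ge\mathrm{vol}(A)^{1/d}+\mathrm{vol}(A')^{1/d}$$

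for all nonempty compact $A,A'\subseteq\mathbb R^d$, convex or not.

(1) Convexity of $\bar B$ gives $\sum_x\mu(x)(C_x+\rho\bar B)\subseteq C+\rho\bar B$. Every finite partial sum thus has a translate inside $C+\rho\bar B$. Apply the inequality to the partial sums and pass to the limit.

(2) Put $m=\mathrm{vol}(C+\rho\bar B)$, $M=\mathrm{vol}(K+\rho\bar B)$ and $m_0=\mathrm{vol}(\rho\bar B)$. The set $D+\rho\bar B$ contains $C+\rho\bar B$ and a ball of radius $\rho$ disjoint from it. Since $m\le M$ and the $d$th root is concave,

$$\Phi(D)-\Phi(C)\ge(m+m_0)^{1/d}-m^{1/d}\ge(M+m_0)^{1/d}-M^{1/d}.$$

Take $2\gamma$ to be the last quantity.

(3) The compact sets $C+(\rho+\theta)\bar B$ decrease to $C+\rho\bar B$. ∎

*Proof of Theorem 18.* $(1\Rightarrow2)$. Choose a $\delta/2$-net $r_0,\dots,r_d$ in $R$ with $d\ge1$, allowing repetitions. Let $\Delta\subseteq\mathbb R^d$ be a $d$-simplex, and let $L$ be the affine map sending its vertices to the $r_i$. Choose points $e_i$ and a radius $\delta'>0$ such that each ball $e_i+\delta'\bar B$ lies in $\Delta$ and is mapped by $L$ to within $\delta/2$ of $r_i$.

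Put $q_0(p)=e_i$ for the least $i$ with $\|q(p)-r_i\|\le\delta/2$. Extend $L|_\Delta$ arbitrarily to a map $f:\mathbb R^d\to R$. The selection functions $k\mapsto\varepsilon_s(f\circ k)$ are total and closed. Proposition 19 gives a Borel $q_0'$ within $\delta'$ of $q_0$, together with an SPE for it. The values of $q_0'$ and all their expectations lie in $\Delta$, where $f$ is affine. The same profile is therefore an SPE of the original players for $q'=L\circ q_0'$, and $\|q'-q\|\le\delta$.

$(2\Rightarrow1)$. We adapt the example in [4, Section 6]. If $R$ is not compact, it is not totally bounded. So for some $\delta>0$ it contains points $r_\infty,r_0,r_1,\dots$ at mutual distances greater than $2\delta$. Let player $n$ either stop with outcome $r_n$ or pass to player $n+1$. Passing forever gives $r_\infty$. Player $n$ maximises the utility that is $2$ within distance $\delta$ of any $r_m$ with $n<m<\infty$, is $1$ within distance $\delta$ of $r_n$, and is $0$ elsewhere.

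In an SPE for any $q'$ within $\delta$ of $q$, each player stops exactly when no later player's strategy is to stop. Then some player stops, and no later player does. But in that case the next player must stop, a contradiction. ∎
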